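# Short Modes Decide: The Dependence Between the Matricizations of a Noise Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Tucker decomposition inspect a tensor one mode at a time. Every matricization contains the same entries, so their singular values are dependent. In this paper we determine the size of this dependence for Gaussian noise of every shape. After normalization, the total variation distance from independence is, up to constants, the reciprocal of the product of all dimensions except the two largest. There is no logarithmic loss and no assumption relating the dimensions, so the result covers thin tensors and arbitrarily long tensor streams. For each pair of modes we also find the leading term of the dependence. As an application, the spectral norms of the matricizations of MACH sampling noise on random sign data are asymptotically independent.

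**Keywords:** Tensors; Tucker Decompositions; Wishart Matrices

## 1 Introduction

The Higher Order Singular Value Decomposition (HOSVD) [3] computes one SVD for each mode of a tensor. Tsourakakis's MACH [1] speeds it up by keeping each entry with probability $p$ and rescaling. Its analysis applies the Achlioptas–McSherry bound [2] to each matricization of the sampling noise, and ends by multiplying the success probabilities of the modes, as if they were independent. A union bound would serve there, but the step suggests a question: **how far from independent are the matricizations of a noise tensor?**

The answer must depend on the shape. The two matricizations of a matrix have identical singular values. The monitoring tensors of [1] have sizes $100\times12\times10080$ and $54\times4\times5385$, with one short mode and a time mode longer than the product of the others. Does the dependence fade as machines and timeticks accumulate? We show that it does not. Its order is set by the short mode alone.

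Our contributions are the following.

- A sharp answer for Gaussian noise. We write $\|\cdot\|_1$ for the total variation mass of a signed measure, so that $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

  **Theorem 1.** *Let $d\ge3$, $2\le n_1\le\dots\le n_d$ and $N=\prod n_j$. Let $\mathcal X\in\mathbb R^{n_1\times\dots\times n_d}$ have independent standard Gaussian entries, and let $\Sigma_j$ list the singular values of $X_{(j)}/\|\mathcal X\|$. Let $\mu$, $\mu_{jk}$, $\mu_j$ be the laws of $(\Sigma_1,\dots,\Sigma_d)$, $(\Sigma_j,\Sigma_k)$, $\Sigma_j$.*

  *(a) With positive constants depending only on $d$,*
  $$\frac{c_d}{n_1\cdots n_{d-2}}\le d_{TV}(\mu,\ \mu_1\otimes\dots\otimes\mu_d)\le\frac{C_d}{n_1\cdots n_{d-2}}.$$

  *(b) Let $\xi_j$ be the sum of the fourth powers of the entries of $\Sigma_j$, standardized to mean 0 and variance 1. For $j\ne k$,*
  $$\big\|\mu_{jk}-(1+r_{jk}\xi_j\xi_k)\,\mu_j\otimes\mu_k\big\|_1\le C_d\,r_{jk}^{3/2},$$
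  *where*
  $$r_{jk}=\sqrt{\frac{v(n_j)v(n_k)}{v(N/n_j)v(N/n_k)}},\qquad v(x)=\frac{(x-1)(x+2)}x.$$
  *If $n_j$, $n_k$ and $N/(n_jn_k)$ tend to infinity, at any rates, then*
  $$d_{TV}(\mu_{jk},\mu_j\otimes\mu_k)\sim\frac{n_jn_k}{\pi N}.$$

- A product formula for sampling noise.

  **Theorem 2.** *Fix $d\ge3$ and $a>0$. Let $\mathcal E$ have independent entries with a fixed bounded, symmetric, nondegenerate law. Suppose $N\to\infty$, $n_1\ge N^a$, and $n_j^2/N\notin(\frac12,2)$ for all $j$. Then the spectral norms satisfy*
  $$\sup_{t_1,\dots,t_d}\Big|\Pr(\|E_{(j)}\|\le t_j\text{ for all }j)-\prod_j\Pr(\|E_{(j)}\|\le t_j)\Big|\to0.$$

  This covers the MACH error $\hat{\mathcal X}-\mathcal X$ for constant $p\in(0,1)$ and a uniformly random sign tensor $\mathcal X$.

Section 2 gives the background and Section 3 proves Theorem 1. Section 4 treats monitoring tensors and proves Theorem 2. Section 5 concludes.

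## 2 Background

| Symbol | Meaning |
|---|---|
| $X_{(j)}$ | mode-$j$ matricization, of size $n_j\times m_j$, where $m_j=N/n_j$ |
| $G_j$, $R$ | $X_{(j)}X_{(j)}^T$, and its trace (the squared norm of $\mathcal X$) |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | spectral and Frobenius norms of a matrix |
| $\lVert f\rVert_p$ | $L^p$ norm of a random variable |
| $\tau$ | trace divided by dimension |
| $\psi(x)$ | $\log(1+x^2)$ |
| $U$ | Haar orthogonal matrix |
| $C,c$ | positive constants depending only on $d$ |

### 2.1 Tensors

**Historical Remarks.** Hackbusch and Uschmajew [4] study which singular values can occur together in different modes. Christandl, Doran, Kousidis and Walter [5] give a method for computing their joint law for complex tensors of fixed size. Closest to our question, Dartois, Lionni and Nechita [6] prove asymptotic freeness of the marginals of balanced random states, and show that it fails in an unbalanced regime. Their results concern limiting mixed moments. Lebeau, Chatelain and Couillet [7] analyze each matricization separately when the dimensions are proportional. None of these works estimates the distance in Theorem 1.

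**Further Remarks.** Comparison with Gaussian matrices is not available to us. For growing $n_j$, the matrix $G_j$ is close to Gaussian in total variation only if $m_j\gg n_j^3$ [8], which fails even for cubical three-way tensors. We use Fourier analysis instead, as Chételat and Wells [9] did for a single Wishart matrix.

### 2.2 Wishart Matrices

Let $G$ be an $s\times s$ standard Wishart matrix with $m$ degrees of freedom. By [10],
$$\Pr\big(\text{all eigenvalues of }G^{1/2}\text{ lie within }\sqrt s+t\text{ of }\sqrt m\big)\ge1-2e^{-t^2/2}\qquad(m\ge s).\tag{1}$$
For complex symmetric $A$ with $\operatorname{Re}A\succ-\frac12I$, put
$$e_A(G)=\det(I+A)^{m/2}e^{-\operatorname{tr}(AG)/2},\qquad Z_A=A(I+A)^{-1}.$$
Gaussian integration gives
$$\mathbb E\,e_A\overline{e_{A'}}=\det(I-Z_A\bar Z_{A'})^{-m/2}.\tag{2}$$
The Hermite expansion of $e_A$ in the underlying Gaussian variables has only even degrees. Its part of degree $2l$ is homogeneous of degree $l$ in $Z_A$. We also use hypercontractivity: a Gaussian polynomial of degree $2l$ satisfies $\|f\|_4\le3^l\|f\|_2$. See [11] for these facts.

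Now let $m\ge8s$ and $N=sm$. Let $\varpi$ be the probability measure on such matrices $A$ with density proportional to
$$\det(I+2\operatorname{Re}A)^{m/2-s-1}\,|\det(I+A)|^{-m}.$$
Split off the coordinate $y=\tau(\operatorname{Im}A)$, and define a measure $\lambda$ on the matrices with traceless imaginary part by
$$\lambda\otimes dy=N^{-1/2}|\det(I+A)|^m\,\varpi.\tag{3}$$
Thus $\lambda$ is a measure in the real part times Lebesgue measure in the imaginary part.

Let $\nu_R$ be the law of $G$ given $\operatorname{tr}G=R$. Put $\chi_b(G)=\Pr(\|T-I\|\le2b)$, where $T$ is Wishart with $m-s-1$ degrees of freedom and covariance $G^{-1}$. Part (i) below is the classical Laplace isometry for a symmetric cone [12, Ch. XIII].

**Lemma 1.** *(i) For square integrable $f$, $\ \mathbb E|f(G)|^2=\int|\mathbb E f(G)e_A(G)|^2d\varpi(A)$.*

*(ii) For a finite signed measure $\omega$ on $\{G\succeq0:\operatorname{tr}G=R\}$, put $\hat\omega(A)=\int e^{-\operatorname{tr}(AG)/2}d\omega$. Then*
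$$\int\Big|\frac{d\omega}{d\nu_R}\Big|^2\chi_b\,d\nu_R\le C\int_{\|\operatorname{Re}A\|\le b}|\hat\omega(A)|^2d\lambda,$$
*and the density exists if the right side is finite. The same holds on a product of at most $d$ such sets.*

*Proof.* Fix $S=\operatorname{Re}A$. Plancherel's theorem in $\operatorname{Im}A$ turns the integrated squared transform of a Lebesgue density $\phi$ into a constant times $\int|\phi|^2e^{-\operatorname{tr}SG}$. Let $\gamma$ be the density of $G$. Up to a constant, $\det(I+2S)^{m/2-s-1}e^{-\operatorname{tr}SG}$ is $1/\gamma(G)$ times the density of $T$ at $I+2S$. Integration in $S$ proves (i), with the constant fixed by $f=1$.

For (ii), omit the Plancherel step in $y$, whose constant is $4\pi$, and integrate only over $\|S\|\le b$. Write $\gamma=g(R)\nu_R$, where $g$ is the $\chi^2_N$ density. We obtain (ii) as an equality with constant $4\pi\sqrt N g(R)\le C$. The computation applies factor by factor on a product. ∎

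**Lemma 2.** *Let $Z=Z_A$ with $A\sim\varpi$, conditioned on $\|Z\|<b$ for some $b\le1$. If $f$ is bounded and holomorphic on this ball and $f(0)=0$, then for $p\ge2$,*
$$\|f\|_p\le C\sqrt{p/m}\,\big\||\nabla f|\big\|_p,\qquad\big\|\|Z\|\big\|_p\le C_p\sqrt{s/m}.$$

*Proof.* The map $A\mapsto Z$ has real Jacobian $|\det(I+A)|^{-2s-2}$, and $\det(I-Z^*Z)=\det(I+2\operatorname{Re}A)|\det(I+A)|^{-2}$. So $Z$ has density proportional to $\det(I-Z^*Z)^{m/2-s-1}$. This is invariant under $Z\mapsto e^{it}Z$, whence $\mathbb Ef=0$.

The function $-\log\det(I-Z^*Z)-\|Z\|_F^2=\sum_{q\ge2}\operatorname{tr}(Z^*Z)^q/q$ is convex, and $m/2-s-1\ge m/4$. By Caffarelli's theorem [13], $Z$ is a $Cm^{-1/2}$-Lipschitz image of a standard Gaussian vector. The Gaussian $L^p$ Poincaré inequality gives the first bound. In particular, $u^*Zu'$ is subgaussian with scale $Cm^{-1/2}$ for unit vectors $u,u'$. A union bound over nets of size $e^{Cs}$ gives the second. ∎

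## 3 Proposed Method

We condition on the spectrum of one mode and estimate the Laplace transform of the Gram matrices of the shorter modes. A series expansion controls small arguments. The main difficulty is that an argument may have a few large eigenvalues. We must extract decay from these while keeping the cancellation among all the others.

**Proof of Theorem 1.**

**Step 1: the coefficient.** Conditioning on $G_j$ averages over $O(m_j)$. It sends the quartic form $R^2\xi_k$ to a quartic form invariant under $O(n_j)\times O(m_j)$, which is a combination of $\operatorname{tr}G_j^2$ and $R^2$. The mean is zero, so
$$\mathbb E[\xi_k\mid G_j]=r\,\xi_j,\qquad r=\mathbb E\xi_j\xi_k.\tag{4}$$

Let $W=X_{(k)}^TX_{(k)}$ and $t_j=\operatorname{tr}G_j^2/R^2$. On real symmetric matrices, the quadratic form $A\mapsto\mathbb E[\xi_k(\operatorname{tr}AW)^2/R^2]$ is orthogonally invariant and vanishes at $I$. It is therefore a multiple of $\tau(A^2)-\tau(A)^2$. This expression sums to $v(s)/2$ over an orthonormal basis of symmetric $s\times s$ matrices.

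Sum once over such a basis of size $m_k$, and once over the matrices $A_j\otimes I$ with $A_j$ in such a basis of size $n_j$. This gives
$$\operatorname{Cov}(t_j,t_k)/\operatorname{Var}(t_k)=v(n_j)/v(m_k).$$
Exchanging $j$ and $k$ and multiplying shows that $r=r_{jk}$. Since $1\le v(x)/x\le\frac98$ for $x\ge2$, we have $\frac89\le r_{jk}N/(n_jn_k)\le\frac98$.

The variable $R$ is independent of $\mathcal X/\|\mathcal X\|$. Hypercontractivity for $R^2\xi_j$ thus gives $\|\xi_j\|_4\le9$, and hence $\mathbb E|\xi_j|\ge c$.

**Step 2: one mode at a time.** Fix $k$ and a nonempty set $J\subseteq\{1,\dots,k-1\}$. From now on $j$ ranges over $J$. Put
$$n=n_k,\quad M=m_k,\quad h=\min(n,M),\quad\rho=\sqrt{h/n},\quad H=Mh=N\rho^2,$$
$$\sigma=h/M,\qquad\kappa=\max_jn_j/M,\qquad\theta=\max_jn_j^2/H.$$
Since $n_j\le h$,
$$\theta\le\kappa,\qquad\sigma\theta=\kappa^2,\qquad M\ge1/\kappa,\qquad H/n_j\ge\max(M,n_j/\kappa).\tag{5}$$

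Let $\Lambda$ be the spectrum of the $M\times M$ matrix $W$, which determines $R$. Let $\mathbf G=(G_j)_{j\in J}$, and define random signed measures
$$\omega_2=\operatorname{law}(\mathbf G\mid\Lambda)-\operatorname{law}(\mathbf G\mid R),$$
$$\omega_3=\operatorname{law}(\mathbf G\mid\Lambda)-(1+r_{jk}\xi_j\xi_k)\operatorname{law}(\mathbf G\mid R),$$
the second only when $J=\{j\}$. We will prove
$$\mathbb E\|\omega_l\|_1\le C\kappa^{l/2}\qquad(l=2,3).\tag{6}$$

This implies the theorem. Take $l=2$ and $J=\{1,\dots,k-1\}$. Then $\Sigma_k$ is within $Cn_{k-1}n_k/N$ of being independent of $(\Sigma_1,\dots,\Sigma_{k-1})$. Summing over $k$ gives the upper bound in (a).

The case $l=3$ gives the expansion in (b), and so
$$d_{TV}(\mu_{jk},\mu_j\otimes\mu_k)=\tfrac12r_{jk}\,\mathbb E|\xi_j|\,\mathbb E|\xi_k|+O(r_{jk}^{3/2}).$$
This is at least $cr_{jk}$ for small $r_{jk}$. Otherwise the same bound follows from $r_{jk}\le C\,d_{TV}^{1/2}$, which is Cauchy–Schwarz with $\|\xi_j\|_4\le9$. The pair $(d-1,d)$ gives the lower bound in (a).

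Finally, $\xi_j$ is John's sphericity statistic, standardized. It is asymptotically normal when $n_j,m_j\to\infty$, for any limiting ratio in $[0,\infty]$ [14, 15]. Its fourth moment is bounded, so $\mathbb E|\xi_j|\to\sqrt{2/\pi}$. This gives the constant $1/\pi$.

To prove (6), choose small constants $\epsilon_0,\eta,\delta$ in this order, each sufficiently small given $d$ and its predecessors. Put $\epsilon_1=c_1\epsilon_0$ and $\epsilon=\epsilon_1/(4d)$, where the absolute constant $c_1\le\frac14$ is fixed in Step 7. Constants $c_*,C_*$ may depend on these choices. We may assume that $\kappa$ is smaller still, since (6) is otherwise trivial.

**Step 3: passing to transforms.** Let $\Psi(A)=\mathbb E[e^{-\operatorname{tr}(AW)/2}\mid\Lambda]$. This is an entire, orthogonally invariant function of the symmetric matrix $A$. Its homogeneous Taylor terms are polynomials in the traces of powers of $A$, so it depends only on the eigenvalues of $A$. Adding an imaginary multiple of $I$ to $A$ does not change $|\Psi|$.

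Given matrices $A_j$, let $A$ be their $M\times M$ Kronecker sum, in which $A_j$ acts on mode $j$. Then $\operatorname{tr}AW=\sum\operatorname{tr}A_jG_j$. By (4),
$$\hat\omega_l=(1-\Pi_l)\Psi(A),$$
where $\Pi_2$ projects orthogonally onto the functions of $R$, and $\Pi_3$ onto the functions $f(R)+g(R)\xi_k$.

We apply Lemma 1(ii) with $b=\delta\rho$. Note that $\sqrt{n_j/m_j}\le\rho\sqrt\theta$ and $m_j\rho^2\ge M$. By (1), the event that all $\|G_j/m_j-I\|\le\delta\rho/2$ fails with probability at most $Ce^{-c_*M}$. On this event, (1) also gives $\chi_b(G_j)\ge\frac12$.

By scaling, $\mathbb E[\|\omega_l\|_1\mid R]$ is constant. We may therefore restrict to $|R-N|\le\sqrt N$, at the cost of a constant factor. Write $A_j=x_jI+\rho B_j$, with $x_j$ real and $B_j$ traceless. The scalar part multiplies $|\hat\omega_l|^2$ by $e^{-Rx_j}\le e^{-Nx_j+\sqrt N|x_j|}$. Define
$$\lambda'=\bigotimes_j\Big(e^{-Nx_j+\sqrt N|x_j|}\,\mathbf 1_{\|\operatorname{Re}A_j\|\le\delta\rho}\,\lambda_j\Big),$$
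and let $B=S+iY$ be the Kronecker sum of the $B_j=S_j+iY_j$. Then $\|S\|\le2d\delta$, and Cauchy–Schwarz gives
$$\mathbb E\|\omega_l\|_1\le Ce^{-c_*M}+C\Big(\int\|(1-\Pi_l)\Psi(\rho B)\|_2^2\,d\lambda'\Big)^{1/2}.\tag{7}$$

**Step 4: a series bound.** Let $\alpha$ be a list of $M'\in[M/2,M]$ complex numbers of modulus at most $2\epsilon_0$, with power sums $P_q(\alpha)$. Put
$$\zeta(\alpha)=\sqrt\sigma\sum_{q\ge1}28^q|P_q(\alpha)|,$$
and let $\zeta'$ be the same sum over $q\ge3$. For a matrix, use its eigenvalues.

Let $W'$ be the leading $M'\times M'$ block of $W$. Let $F$ be the $O(M')$-average of $e_{\rho\operatorname{diag}\alpha}(W')$, and let $F_l$ be its part of Hermite degree $2l$. We claim that, for an absolute constant $C_0$,
$$\begin{aligned}\sum_l81^l\|F_l\|_2^2&\le Ce^{C_0\zeta^2},\\ \sum_{l\ge2}\|F_l\|_2^2&\le C(\sigma\zeta^2+\zeta^4)e^{C_0\zeta^2},\\ \sum_{l\ge3}\|F_l\|_2^2&\le C(\sigma\zeta'^2+\sigma\zeta^4+\zeta^6)e^{C_0\zeta^2}.\end{aligned}\tag{8}$$

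Put $z_i=\rho\alpha_i/(1+\rho\alpha_i)$. We construct random variables $T_q$ whose joint law is invariant under $T_q\mapsto e^{iqt}T_q$. With $\Xi_q=P_q(z)T_q/(2q)$ and $\Xi=\sum\Xi_q$, they will satisfy
$$\|F_l\|_2\le\|[e^\Xi]_l\|_2,\qquad\|\rho^qT_q/q\|_p\le C3^q\sqrt{p\sigma},\qquad\|\rho^qT_q/q\|_p\le C_p3^q\sigma\ \ (q\ge2).\tag{9}$$
Here $[\,\cdot\,]_l$ is the part of degree $l$ in $z$.

*Case $n\le M/16$.* Here $\rho=1$. The function $F$ is the conditional expectation given the $n\times n$ Gram matrix $G'$ formed from the first $M'$ columns of $X_{(k)}$. Gaussian integration gives
$$\mathbb E\,e_{\operatorname{diag}\alpha}(W')\,e_A(G')=\det(I-\operatorname{diag}z\otimes Z_A)^{-1/2}.$$
So Lemma 1(i) gives the first part of (9), with equality, for $T_q=\operatorname{tr}Z_A^q$. Lemma 2 gives the rest, because $|\nabla T_q|\le Cq\sqrt n\|Z_A\|^{q-1}$.

*Case $n>M/16$.* Average (2) over $O(M')$. The binomial and averaging formulas for the zonal polynomials $C_\gamma$ [16, §§7.2–7.3] give
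$$\|F_l\|_2^2=\sum_{\gamma\vdash l}(n/2)_\gamma\frac{|C_\gamma(z)|^2}{l!\,C_\gamma(I_{M'})},\qquad(n/2)_\gamma=\prod_{(i,i')\in\gamma}\frac{n+2i'-i-1}2,$$
where $\gamma$ has at most $M'$ rows. If $n$ is replaced by $M'$, the Cauchy identity [17, VII.2] says that this sum is the coefficient of $u^l$ in $\exp\sum_qu^q|P_q(z)|^2/(2q)$.

Column $i'$, of length $t$, contributes to $(n/2)_\gamma/(M'/2)_\gamma$ the factor
$$\binom{n+2i'-2}t\Big/\binom{M'+2i'-2}t\le\big(e\max(1,n/M')\big)^t\le(2e/\rho^2)^t.$$
We may thus take $T_q=\sqrt{2q}\,(2e/\rho^2)^{q/2}g_q$, with independent standard complex Gaussians $g_q$. Since $\sigma\ge1/16$, (9) holds.

In both cases, expanding $z_i^q$ in powers of $\alpha_i$ gives, for each $q_0\ge1$,
$$\sum_{q\ge q_0}27^q|P_q(z/\rho)|\le\sum_{q\ge q_0}28^q|P_q(\alpha)|.$$
Hence $\sum9^q|\Xi_q|$ is subgaussian with scale $C\zeta$. The $L^p$ norms of $\sum_{q\ge2}|\Xi_q|$ and $\sum_{q\ge3}|\Xi_q|$ are at most $C_p\sqrt\sigma\zeta$ and $C_p\sqrt\sigma\zeta'$. The terms $[e^\Xi]_l$ are orthogonal, so the three sums in (8) are at most the squared $L^2$ norms of
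$$e^{\sum9^q\Xi_q},\qquad e^\Xi-1-\Xi_1,\qquad e^\Xi-1-\Xi_1-\Xi_2-\tfrac12\Xi_1^2.$$
Taylor's formula and Hölder's inequality prove (8).

**Step 5: the central region.** Let $\mathcal B$ be the region where all $\|Y_j\|\le2\epsilon$. There $\|B\|\le\epsilon_1$. Put
$$w(B)=|\det(I+\rho B)|^{-n}e^{2C_0\zeta(B)^2}.$$
We claim that
$$\int_{\mathcal B}\zeta^{2i}w\,d\lambda'\le C\theta^i\quad(0\le i\le3),\qquad\int_{\mathcal B}\zeta'^2w\,d\lambda'\le C\theta^2.\tag{10}$$

Let $\zeta_j=\sqrt H\sum_{q\ge2}(28d)^q|\tau(B_j^q)|$, and let $\zeta_j'$ be the sum over $q\ge3$. We have $\zeta_j\le\sqrt H$ on $\mathcal B$. Expand $\tau(B^q)$ by the multinomial theorem. Terms involving two or more modes have degree at least four, since the $B_j$ are traceless. We obtain
$$\zeta(B)\le C\sum\zeta_j,\qquad\zeta'(B)\le\sum\zeta_j'+C\sum\zeta_j^2,$$
$$w(B)\le\prod_j|\det(I+\rho B_j)|^{-m_j}e^{C\zeta_j^2}.$$

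Fix $j$. For $|y|\le N^{-1/2}$, let $t=x_j+iy$ and $\tilde A=tI+\rho B_j$. Factoring out $1+t$ and expanding the logarithm gives
$$|\det(I+\tilde A)|^{m_j}\le|1+t|^Ne^{C\sqrt N|t|\zeta_j}|\det(I+\rho B_j)|^{m_j}.$$
Since $|1+t|^Ne^{-Nx_j}\le Ce^{-Nx_j^2/4}$, it follows that
$$e^{-Nx_j+\sqrt N|x_j|}|\det(I+\rho B_j)|^{-m_j}\le Ce^{C\zeta_j^2}|\det(I+\tilde A)|^{-m_j}.$$
Average over $y$ and use (3). This reduces (10) to moments weighted by $e^{C\zeta_j^2}$, under independent laws $\varpi$ conditioned on $\|Z_{\tilde A}\|<5\epsilon\rho$.

As a function of $Z=Z_{\tilde A}$, the matrix $B_j=(\tilde A-\tau(\tilde A)I)/\rho$ is holomorphic and vanishes at zero. Lemma 2 and $H=\rho^2n_jm_j$ give
$$\big\|\sqrt H\,\tau(B_j^q)\big\|_p\le Cq\sqrt p\,\big\|(4\|Z\|/\rho)^{q-1}\big\|_p.$$
Summing over $q$ yields $\|\zeta_j\|_p\le\min(C\epsilon\sqrt p,C_p\sqrt\theta)$ and $\|\zeta'_j\|_p\le C_p\theta$. For small $\epsilon$, the weights $e^{C\zeta_j^2}$ therefore have bounded second moments. This proves (10).

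For $M'=M$, invariance shows that $F_0,F_1$ are functions of $R$, and that $F_2$ is a combination of $1,R,R^2,\operatorname{tr}W^2$. By (8), (10) and (5), the region $\mathcal B$ contributes at most $C(\sigma\theta^{l-1}+\theta^l)\le C\kappa^l$ to the integral in (7). It remains to prove
$$\int_{\mathcal B^c}\|\Psi(\rho B)\|_2^2\,d\lambda'\le C_*e^{-c_*M}.\tag{11}$$

**Step 6: decay under a random rotation.** For a real symmetric $M\times M$ matrix $Y$ with eigenvalues $y_i$, put
$$\mathcal T(Y)=\operatorname{tr}\psi(Y-UYU^T),\qquad Q(Y)=\mathbb E\,e^{-h\mathcal T(Y)/16},\qquad V(Y)=\frac1{M^2}\sum_{i,i'}\psi(y_i-y_{i'}).$$
We claim that, with $c_0>0$ absolute and $c(u)>0$ depending only on $u$,
$$Q(Y)\le e^{-c_0h\operatorname{tr}\psi(Y)}\quad\text{if }\operatorname{rank}Y\le M/4,\tag{12}$$
$$Q(Y)\le e^{-c(u)HV(Y)}\quad\text{if }V(Y)\ge u>0.\tag{13}$$
We use that $\psi$ is 1-Lipschitz, that $\psi(x-x')\le2\psi(x)+2\psi(x')$, and that $\psi(tx)\ge t^2\psi(x)$ for $0\le t\le1$.

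For (12), take $Y$ diagonal with nonzero entries $y_1,\dots,y_s$. Let $P$ project onto the kernel of $UYU^T$. Then $(Y-UYU^T)^2\succeq YPY$. Apply Gram–Schmidt to the vectors $(\mathbf e_i,y_iP\mathbf e_i)$, where $\mathbf e_i$ are the coordinate vectors. This gives $\det(I+YPY)\ge\prod(1+y_i^2d_i)$, where $d_i$ are the squared diagonal Cholesky entries of the leading $s\times s$ block of $P$.

The $d_i$ are independent, with laws $\operatorname{Beta}(\frac{M-s-i+1}2,\frac s2)$ [16, §3.3]. The beta integral gives $\|1/d_i\|_{M/8}\le C$. Bound the concave function $x/(x+y_i^2)$ by its tangent at $x=\|1/d_i\|_{M/8}$. Minkowski's inequality then yields
$$\|(1+y_i^2d_i)^{-1}\|_{M/8}\le(1+y_i^2/C)^{-1}\le e^{-\psi(y_i)/C}.$$
Since $h/16\le M/8$, (12) follows.

For (13), write $\operatorname{Vd}(x)=\prod_{i<i'}|x_i-x_{i'}|$. Weyl's integration formula and translation invariance of Lebesgue measure on symmetric matrices give
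$$\int\operatorname{Vd}(x)\,\mathbb E\,e^{-M\operatorname{tr}\psi(Y-U\operatorname{diag}(x)U^T)}dx=\int\operatorname{Vd}(x)\prod_i(1+x_i^2)^{-M}dx\le\pi^M.$$
Sort the $y_i$ increasingly, and restrict the left side to $x_i-y_i\in[\frac{2i-2}{2M},\frac{2i-1}{2M}]$. There $|x_i-x_{i'}|\ge\frac{|i-i'|}{2M}(1+|y_i-y_{i'}|)$, and the trace differs from $\mathcal T(Y)$ by at most $M$. Hence, for an absolute constant $C_1$,
$$\mathbb E\,e^{-M\mathcal T(Y)}\le e^{M^2(C_1-V(Y)/4)}.\tag{14}$$

Let $b$ be a small absolute multiple of $u$. Suppose first that an interval of length $2b$ contains at least $3M/4$ eigenvalues. Shift it to $[-b,b]$, and let $\tilde Y$ be $Y$ with these eigenvalues set to zero. Then $\mathcal T(Y)\ge\mathcal T(\tilde Y)-2bM$ and $\operatorname{tr}\psi(\tilde Y)\ge M(V(Y)/4-b)$. So (12) gives (13).

Otherwise a quarter of all pairs of eigenvalues differ by more than $b$. For a small $t=t(u)$ we then have $V(Y/t)\ge\max(V(Y),8C_1)$. Since $\mathcal T(Y)\ge t^2\mathcal T(Y/t)$, Jensen's inequality and (14) give $Q(Y)\le e^{-t^2HV(Y)/128}$. This proves (13).

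These bounds enter through a determinant. For a complex symmetric $K$ with $\|\operatorname{Re}K\|\le2d\delta$, put
$$T=\rho(K+U\bar KU^T),\qquad\Gamma=\det\big(I+2\operatorname{Re}T+\tfrac34T^*T\big)^{-n/4}.$$
We have $T^*T\succeq\frac12(\operatorname{Im}T)^2-(\operatorname{Re}T)^2$. So the determinant is at least
$$\det\big(I+2\operatorname{Re}T-\tfrac34(\operatorname{Re}T)^2\big)\det\big(I+\tfrac14(\operatorname{Im}T)^2\big).$$
Using $n\rho^2=h$, we obtain
$$\mathbb E\,\Gamma\le\exp\big(-n\rho\operatorname{Re}\operatorname{tr}K+Ch\|\operatorname{Re}K\|_F^2\big)\,Q(\operatorname{Im}K).\tag{15}$$

**Step 7: removing large eigenvalues.** Choose a median eigenvalue of each $Y_j$, and call its index the pivot. Let $y^{(j)}_i$ be the eigenvalues minus this median, and put
$$D=\sum_j\frac1{n_j}\sum_i\psi(y_i^{(j)}).$$
If $D>\eta$, let $O_j$ contain every index except the pivot. Otherwise let $O_j=\{i:|y_i^{(j)}|>\epsilon\}$. Outside $\mathcal B$, some $O_j$ is nonempty.

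Replace the $y_i^{(j)}$ with $i\in O_j$ by arbitrary numbers in $[-\delta,\delta]$, and recenter to trace zero. Keep the eigenvectors and the real parts. This produces $B'=S+iY'$ in $\mathcal B$. We claim that, for every such replacement,
$$\|\Psi(\rho B)\|_2^2\le Cw(B')\prod_j\prod_{i\in O_j}\big(e+e|y_i^{(j)}|\big)^{-c_*H/n_j}.\tag{16}$$

*Case $D>\eta$.* Take $K=B$. Then $\|\Psi(\rho B)\|_2^2=\mathbb E\det(I+T)^{-n/2}\le\mathbb E\Gamma$. The difference of two uniformly chosen eigenvalues of $Y$ is a sum of independent symmetric variables, one for each $j$. This and the median property give $V(Y)\ge D/(4d)$.

By (13) and (15), $\|\Psi(\rho B)\|_2^2\le e^{C\delta^2H-c'HD}$, where $c'$ depends only on $\eta$ and $d$. Also $w(B')\ge e^{-C\delta^2H}$, since $B'$ is traceless with norm $O(\delta)$. Our choice of $\delta$ gives (16).

*Case $D\le\eta$.* The modified lists have mean square at most $3\eta$, so recentering shifts them by $O(\sqrt\eta)$. Give $Y_j$ the eigenvalues $y_i^{(j)}$ with the same shift. This does not change $|\Psi|$. Put
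$$\Omega=\sum_j\frac M{n_j}\sum_{i\in O_j}\log\big(e|y_i^{(j)}|/\epsilon\big).$$
Then $\Omega\le C(\epsilon)\eta M$. Split the eigenvalues of $B$ into the list $\alpha$ with $|\operatorname{Im}\alpha_i|\le\epsilon_0$ and the remaining list $\beta$. We proceed in three parts.

*(i) The small eigenvalues imitate $B'$.* We show that $\beta$ has at most $C\Omega$ entries and that, for $\phi$ holomorphic near $\{|z|\le2\epsilon_0\}$,
$$\Big|\sum_i\phi(\alpha_i)-\operatorname{tr}\phi(B')\Big|\le C\Omega\sup_{|z|\le2\epsilon_0}|\phi|.\tag{17}$$
Let $f(z)=\det(z-B)/\det(z-B')$. Since $\|B'\|\le\epsilon_0/4$, for $|z|\ge\epsilon_0/2$ we have
$$\log|f(z)|\le\operatorname{tr}\log\big(I+4|Y-Y'|/\epsilon_0\big)\le\Omega.$$
By Jensen's formula, the mean of $\log|f|$ on a circle of radius $t\ge\epsilon_0/2$ is the sum of $\log^+(|z|/t)$ over the eigenvalues $z$ of $B$. So at most $C\Omega$ eigenvalues have modulus above $2\epsilon_0/3$. The mean of $|\log|f||$ on each such circle is at most $2\Omega$.

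Take a smooth cutoff $\vartheta$ that equals 1 on $|z|\le2\epsilon_0/3$ and 0 on $|z|\ge\epsilon_0$. The sums of $\vartheta\phi$ over the two spectra differ by $\frac1{2\pi}\int\nabla^2(\vartheta\phi)\log|f|$. The Laplacian is supported in the annulus and is bounded by $C\epsilon_0^{-2}\sup|\phi|$. This proves (17).

In particular, $\beta$ has at most $M/4$ entries. Applying (17) to powers gives
$$\zeta(\alpha)^2\le2\zeta(B')^2+Ch\Omega^2/M.\tag{18}$$

*(ii) The large eigenvalues give decay.* In $\Psi$ we may replace $B$ by $\operatorname{diag}(\alpha,\beta)$. Let $K=\operatorname{diag}(0,\beta)$. Average first over rotations of the $\alpha$ block, and then over $O(M)$. With $F$ from Step 4 and $F^U$ its rotation by $U$, this gives
$$\|\Psi(\rho B)\|_2^2=\prod_i|1+\rho\alpha_i|^{-n}\ \mathbb E_U\mathbb E_{\mathcal X}\big[F\,\overline{F^U}\,\varphi\big],\qquad\varphi=e^{-\operatorname{tr}(TW)/2}.$$

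By (2), the parts $\varphi_l$ of Hermite degree $2l$ satisfy $\sum4^{-l}\|\varphi_l\|_2^2=\Gamma^2$. The polynomial $F_l\overline{F^U_{l'}}$ has degree at most $2(l+l')$, and $L^2$ norm at most $3^{l+l'}\|F_l\|_2\|F_{l'}\|_2$. The projection of $\varphi$ onto polynomials of that degree has norm at most $2^{l+l'}\Gamma$. By (8), the inner expectation therefore has modulus at most
$$\Big(\sum_l6^l\|F_l\|_2\Big)^2\Gamma\le Ce^{C_0\zeta(\alpha)^2}\Gamma.$$

Define $\ell(z)=\rho^{-2}(\rho z-\log(1+\rho z))$. Using (12), (15) and $\operatorname{Re}\operatorname{tr}B=0$, we get
$$\|\Psi(\rho B)\|_2^2\le C\exp\Big(C_0\zeta(\alpha)^2+Ch\delta^2\Omega+h\Big[\operatorname{Re}\sum\ell(\alpha_i)-c_0\sum\psi(\operatorname{Im}\beta_i)\Big]\Big).\tag{19}$$
For comparison, $|\det(I+\rho B')|^{-n}=\exp(h\operatorname{Re}\operatorname{tr}\ell(B'))$.

*(iii) Comparing the exponents.* We have $\ell(z)=z^2/2+O(|z|^3)$. By (17), the cubic remainders for $\alpha$ and $B'$ differ by at most $C\epsilon_0^3\Omega$. For the quadratic terms, put
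$$g(y)=\begin{cases}y^2/2,&|y|\le\epsilon_1,\\ \epsilon_1^2\big(\frac12+\log(|y|/\epsilon_1)\big),&|y|>\epsilon_1.\end{cases}$$
The function $y^2/2-g(y)$ is convex and nonnegative. Since $\psi(y)\ge\epsilon_0^2\log(2|y|/\epsilon_0)$, a small absolute $c_1$ ensures $g\le c_0\psi$ on $|y|\ge\epsilon_0$.

The imaginary parts of the eigenvalues of $B$ are the diagonal entries of $Y$ in a Schur basis of $B$. Convexity therefore gives
$$\begin{aligned}\tfrac12\operatorname{Re}\sum\alpha_i^2-c_0\sum\psi(\operatorname{Im}\beta_i)&\le\tfrac12\operatorname{Re}\operatorname{tr}B^2+\operatorname{tr}\big(\tfrac12Y^2-g(Y)\big)\\&=\tfrac12\operatorname{Re}\operatorname{tr}B'^2-\operatorname{tr}\big(g(Y)-\tfrac12Y'^2\big).\end{aligned}$$

The last trace is a sum over multi-indices, and those that meet no $O_j$ contribute zero. Fix $j$ and $i\in O_j$, and consider the $M/n_j$ multi-indices whose $j$-th coordinate is $i$. The corresponding eigenvalues of $Y'$ have mean square $O(\eta)$.

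By Markov's inequality, for at least half of these multi-indices all the other values $y^{(j')}$ have modulus at most $\epsilon/(4d)$. Such a multi-index arises from only one pair $(j,i)$. Its eigenvalue of $Y$ has modulus at least $|y_i^{(j)}|/2$. Hence
$$\operatorname{tr}\big(g(Y)-\tfrac12Y'^2\big)\ge(c\epsilon_0^2-C\eta)\Omega.$$
Combining this with (18) and (19),
$$\|\Psi(\rho B)\|_2^2\le Cw(B')\exp\Big(h\Omega\big[-c\epsilon_0^2+C(\epsilon_0^3+\eta+\delta^2+\Omega/M)\big]\Big).$$
The bracket is at most $-c\epsilon_0^2/2$ by our choice of constants. This proves (16).

**Step 8: integration.** In eigenvalue coordinates, Lebesgue measure on traceless $Y_j$ has density proportional to $\operatorname{Vd}(y^{(j)})$. Here any one coordinate may be fixed at zero. Fix the real parts, the eigenvectors, the pivots, the sets $O_j$, and the coordinates outside these sets. The latter lie in $[-\epsilon,\epsilon]$.

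For one mode, with original list $y$ and modified list $y'$,
$$\operatorname{Vd}(y)\le\operatorname{Vd}(y_{O^c})\prod_{i\in O}(1+|y_i|)^{n_j},\qquad\int_{[-\delta,\delta]^O}\operatorname{Vd}(y')\,dy'_O\ge\operatorname{Vd}(y_{O^c})\Big(\frac\delta2\Big)^{n_j|O|}.$$
The second inequality follows one coordinate at a time from the Korkine–Zolotarev bound: a monic polynomial of degree $q$ has $L^1[-1,1]$ norm at least $2^{1-q}$.

Average (16) over the replacements with weight $\prod_j\operatorname{Vd}(y'^{(j)})$, and then integrate. The result is at most $C\int_{\mathcal B}w\,d\lambda'$ times one factor
$$(2/\delta)^{n_j}\int_{\mathbb R}(1+|y|)^{n_j}(e+e|y|)^{-c_*H/n_j}dy\le e^{-c_*M/2}$$
for each replaced coordinate. The last inequality uses (5) and the smallness of $\kappa$.

By (10), summing over the pivots and the sets $O_j$, not all empty, gives at most
$$CM\big((1+e^{-c_*M/2})^{dM}-1\big).$$
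This proves (11). Since $M\ge1/\kappa$, (6) follows from (7), and the theorem is proved. ∎

**Remarks.** **(1)** Normalization is necessary, because each unnormalized spectrum determines $\|\mathcal X\|$. **(2)** The law of $\mathcal X$ is invariant under separate rotations of the modes. So Theorem 1 also holds for the full matrices $G_j/R$ in place of their spectra. **(3)** The upper bound applies to every rule based on these matrices. For example, ranks chosen separately in each mode from the normalized singular values of pure noise are independent up to error $C_d/(n_1\cdots n_{d-2})$.

## 4 Applications

### 4.1 Monitoring Tensors

Consider a noise tensor of the form machines $\times$ measurement types $\times$ timeticks, whose shortest mode has $s$ measurement types. Its distance from independence is of order $1/s$, however many machines and timeticks there are. For the two shapes in [1], the machine–time correlation $r_{jk}$ is about $1/12$ and $1/4$. Conversely, any growth of $s$, however slow, gives asymptotic independence.

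### 4.2 Sampling Noise

**Proof of Theorem 2.** Scale the entries to variance one. We replace them by Gaussians one at a time, using Lindeberg's method with a smoothed maximum, as in [18].

Consider one matricization of a hybrid tensor. After transposing if necessary, its size is $n\times m$ with $m\ge2n$ and $n\ge N^a$. Let $s_1\ge\dots\ge s_n$ be its singular values. Fix a small $\varepsilon>0$. The entries are independent and standardized, with all moments uniformly bounded. By [19, Theorems 2.8 and 2.10], the following hold except with probability smaller than any fixed power of $1/N$:

- The squared coordinates of the left and right singular vectors are at most $N^\varepsilon/n$ and $N^\varepsilon/m$, respectively.
- For $q\le n/2$, the number $s_q^2/\sqrt N$ is within $N^\varepsilon n^{-2/3}$ of its Marchenko–Pastur quantile.

The second statement gives $s_1\asymp\sqrt m$ and $s_1-s_q\ge n^{-1/6}(cq^{2/3}-CN^\varepsilon)$ for all $q$.

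Let $L$ be the symmetric dilation of the matricization. Put $b=n^{1/6}N^\varepsilon$ and $f=N^{-\varepsilon}\log\operatorname{tr}e^{bL}$. Then $f=n^{1/6}s_1+o(1)$ deterministically. Changing one entry by $t$ adds $tV$ to $L$, where $V$ exchanges a row coordinate with a column coordinate and vanishes elsewhere.

Let $K(u)$ be the $2\times2$ block of $e^{u(L-s_1)}$ on these two coordinates. Multiply its row-coordinate diagonal entry by $(n/m)^{1/4}$, and the other diagonal entry by $(m/n)^{1/4}$. This preserves the traces of products $\prod K(u_i)V$. The spectral decomposition of $L$ gives
$$\|K(u)\|\le CN^{\varepsilon-1/4}n^{-1/2}\sum_qe^{-u(s_1-s_q)}+(m/n)^{1/4}e^{-us_1}.$$
The gap bound then yields, for all $l\ge1$,
$$\int_0^b\|K(u)\|\,du\le N^{C\varepsilon-1/4},\qquad b\sup_{u\ge b/l}\|K(u)\|\le l^2n^{-1/3}N^{C\varepsilon-1/4}.$$

The coefficient of $t^l$ in $\operatorname{tr}e^{b(L+tV)}$ is
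$$\frac bl\int_{u_1+\dots+u_l=b}\operatorname{tr}\prod_i\big(e^{u_iL}V\big)\,du_1\cdots du_{l-1}.$$
Split the integral according to the largest $u_i$. After division by $\operatorname{tr}e^{bL}\ge e^{bs_1}$, the coefficient is at most $n^{-1/3}N^{l(C\varepsilon-1/4)}$ in modulus. So the ratio of the two traces is $1+O(n^{-1/3})$ on a complex disc of radius $N^{1/4-C'\varepsilon}$.

By Cauchy's estimate, the derivatives of $f$ of order $1\le l\le4$ are $O(n^{-1/3}N^{C\varepsilon-l/4})$, uniformly over values of the entry up to $N^\varepsilon$. The deterministic bound $Cb^l$ handles the exceptional events.

Let $f_j$ be this function for mode $j$, and let $\Phi$ be a test function with four bounded derivatives. The first three moments of the entries match the Gaussian ones. So the $N$ replacements change $\mathbb E\Phi(f_1,\dots,f_d)$ by $O(N^{C\varepsilon-a/3})=o(1)$, uniformly over translations of $\Phi$.

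For Gaussian entries, each $s_1$ has a continuous Tracy–Widom limit on a scale comparable to $n^{-1/6}$ [20, 21]. Multiplying the tensor by $\sqrt N/\|\mathcal X\|$ changes $s_1$ by only $O(n^{-1/2})$ in probability. By Theorem 1(a), the limits for the different modes are independent. The comparison transfers this joint limit to $\mathcal E$. Its distribution function is continuous, so the convergence is uniform. ∎

## 5 Conclusions

We asked how dependent the matricizations of a noise tensor are, and found the following.

- For Gaussian noise of every shape, the distance from independence has order $1/(n_1\cdots n_{d-2})$. For two modes, its leading term is carried by the sums of fourth powers of their singular values.
- For MACH noise on random sign data, under the shape assumptions of Theorem 2, multiplying the success probabilities of the modes is asymptotically correct at every choice of thresholds.

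Our constants $c_d,C_d$ are not explicit. Data of varying magnitude and polynomially small sampling probabilities are left for future work.
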